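# ATMA: A Rate-Optimal Approach for Nonlinear High-Dimensional Mediation Analysis with Gaussian Mediator Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-$n$ inference in high-dimensional mediation analysis typically requires a learnable outcome model or structure in the mediator correlations. We show that neither is needed when the mediator noise is Gaussian. A randomized treatment shifts $p$ mediators, with $\log^2p\le n\le p$. The mediators are generated by a fixed number of observed, possibly non-Gaussian features, plus Gaussian noise with an unknown, nondegenerate and possibly dense covariance. The outcome regression is an arbitrary function of the features and of $s$ unknown mediators, plus a function whose gradient in the mediators has root-mean-square $\ell_1$ norm at most $L$. Under overlap and moment conditions, Adversarial Tilting for Mediation Analysis (ATMA) estimates the total indirect effect, and the effect through any given mediator, at the rate

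$$n^{-1/2}+\frac{s\log p}{n}+L\sqrt{\frac{\log p}{n}},$$

whenever this quantity is small. A matching lower bound holds already for linear outcomes if $s+L\sqrt{n/\log p}\le p^{1/3}$. For $L=0$ and $s=o(\sqrt n/\log p)$ we obtain root-$n$ confidence intervals, even where neither the outcome regression nor the coefficients of the mediator density ratio can be estimated consistently. ATMA uses one adversarial pass, at cost $O(p)$ per observation, and one Lasso fit. Gaussianity cannot simply be dropped: small Lipschitz distortions of the noise force a worst-case error of order at least $1/\log^2n$.

## Introduction

Mediation analysis asks how much of the effect of a treatment $T$ on an outcome $Y$ passes through mediators $M$. In high-dimensional mediation analysis (HMA), the number $p$ of mediators can far exceed the sample size. The mediators are correlated in unknown ways, and there is rarely a reason to believe that they act linearly.

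Zhang et al. (2026) proposed the generative method GAHMN for this setting. Two ideas underlie it. Dependence among mediators should be handled adversarially at $O(p)$ cost, without estimating a $p\times p$ matrix. Extrapolation to counterfactual mediators should be controlled by the $\ell_1$ norm of the outcome's gradient in $M$. Their convergence theorem concerns the fitted distribution and assumes an outcome linear in $M$, in which case the gradient penalty is the ordinary Lasso. This leaves open the question behind both ideas. Can indirect effects be estimated accurately when the outcome is sparse but otherwise arbitrary, and the correlations are never learned?

Standard semiparametric theory suggests not. An arbitrary function of $s$ variables takes exponentially many observations in $s$ to learn. The density ratio between counterfactual and factual mediators depends on an inverse covariance that cannot be learned either. Both factors in the usual product-of-errors bound are then of constant order.

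We show that the answer is nevertheless yes, for a randomized treatment that shifts mediators with Gaussian noise, under the overlap, moment and size conditions (A1)–(A6) below.

- **Nonlinearity does not change the rate.** With observed features, ATMA attains the rate in the abstract without knowing $s$ or $L$ (Theorem 1). The rate is minimax, even for linear outcomes, when $s+L\sqrt{n/\log p}\le p^{1/3}$ (Theorem 2).
- **Inference needs only the sparsity of the linear theory.** Root-$n$ intervals are valid for any function of $o(\sqrt n/\log p)$ unknown mediators, including discontinuous functions with interactions of all orders. The features may also be hidden confounders, if they are pervasive, their number is known, the noise covariance has bounded norm and $ns=o(p)$ (Corollary 1).
- **The noise law must be restricted.** If the noise is an unknown Lipschitz distortion of Gaussian noise, no polynomial rate is possible, even with $O(\log n)$ relevant mediators (Theorem 3).

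Reweighting Gaussian noise exponentially only moves its mean. Weights that match the $p$ counterfactual means in the population therefore nearly match the joint counterfactual law of every small set of mediators, even if they are far from the true density ratio. We learn such weights by a two-player game and remove the remaining first-order bias by a sparse linear fit.

## Benchmark Methods and Limitations

### Notations and Benchmark Methods

The potential mediators and outcomes are generated by

$$M(t)=\mu+at+\Lambda U+\epsilon\in\mathbb R^p,\qquad Y(t,m)=G(t,U,m,Z_Y),\qquad t\in\{0,1\}.\tag{1}$$

The centered vector $U\in\mathbb R^r$ plays the role of the feature layer in the GAHMN mediator generator. It may be a nonlinear function of covariates and latent noise, and it may affect both $M$ and $Y$. The case $r=0$ is allowed. The outcome regression is $f(U,m)=\mathbb E[Y(1,m)\mid U]$.

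The target is

$$\Delta=\mathbb E\big[Y(1,M(1))-Y(1,M(1)-\Pi a)\big].\tag{2}$$

Here $\Pi$ is either the identity, which gives the total indirect effect, or the projection on coordinate $k$, which gives the indirect effect through mediator $k$. The direct effect is the total effect minus the total indirect effect.

We observe $T$, $M=M(T)$, $Y=Y(T,M)$ and a proxy $W$ for $U$. When the features are observed, $W=U$. Put $V=(M,W)\in\mathbb R^d$ with $d=p+r$, and split vectors as $x=(x_M,x_W)$. On $\mathbb R^d$, $\Pi$ again denotes the identity or the projection on coordinate $k$. Expectations refer to the treated arm unless stated otherwise. We write

$$\Sigma=\operatorname{Cov}\epsilon,\quad \Omega=\operatorname{Cov}U,\quad \Gamma=\operatorname{Cov}V,\quad \|x\|_\Gamma^2=x^\top\Gamma x,\quad \lambda=\sqrt{\log p/n}.$$

Benchmark methods take the outcome to be linear in $M$ with sparse coefficients (Zhou, Wang, and Zhao 2020; Guo et al. 2023; Lin et al. 2023). Lahiry, Mukherjee, and Sur (2026) remove sparsity in a linear model with $p$ proportional to $n$ and known $\Sigma$. Guo, Ćevid, and Bühlmann (2022) treat pervasive hidden confounding in linear regression.

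### Limitations

**Nonlinear methods learn the outcome.** Influence-function estimators (Tchetgen Tchetgen and Shpitser 2012) are justified through convergence rates for the nuisance functions. Recent nonlinear HMA methods obtain these from a sparse single index with a smooth link (Zhao et al. 2026), or from mediation through a few latent factors (Bo, Mukherjee, and Ghassami 2026).

**One nuisance must be simple.** In the related treatment-effect problem, the propensity may be arbitrary if the outcome is sparse and linear (Athey, Imbens, and Wager 2018). The outcome may be arbitrary if the propensity is sparse and logistic (Wang and Shah 2020). Liu, Wang, and Wang (2023) allow either one to be the sparse generalized linear model. Celentano and Wainwright (2023) let both be inestimable, but within a linear and generalized linear specification with $p$ proportional to $n$. None of these results covers an arbitrary sparse $f$ together with a dense unknown $\Sigma$.

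## Methodology

ATMA has a mediator block, which learns weights, and an outcome block, which corrects their bias. We use $5n$ treated and $2n$ control units in four independent folds. Folds 1 and 4 contain $n$ units from each arm, fold 2 contains $2n$ treated units, and fold 3 contains $n$ treated units. A bar denotes an average over the treated units of the current fold, and a superscript $0$ marks controls. The tuning constants $\gamma$ and $\kappa$ depend only on the constant $K$ in the assumptions.

### The Mediator Block of ATMA

The weights should move the mean of $V$ by $\alpha=-\Pi(\mathbb EV-\mathbb EV^0)$. On fold 1, compute $\tilde\alpha=-\Pi(\bar V-\bar V^0)$. We then seek a tilt $e^{u^\top V}$ through the game

$$\min_u\ \max_{\|q\|_1\le1}\ q^\top(\tilde\alpha-\Gamma u).$$

Pair the units of fold 2 and set $D_t=(V_{2t}-V_{2t-1})/\sqrt2$. Starting from $H_0=0\in\mathbb R^d$, compute for $t=1,\dots,n$

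$$q_{t,j}=\frac{\sinh(\lambda H_{t-1,j})}{\sum_{l}\cosh(\lambda H_{t-1,l})},\qquad u_t=\frac{\gamma}{\lambda}\,q_t,\qquad H_t=H_{t-1}+\tilde\alpha-D_t(D_t^\top u_t).\tag{3}$$

The discriminator $q_t$ concentrates on the most imbalanced coordinates, and the generator $u_t$ tilts in that direction. The output is $\hat u=n^{-1}\sum_tu_t$. On each later fold the weights are

$$\hat w_i=e^{\hat u^\top V_i}\big/\,\overline{e^{\hat u^\top V}}.$$

### The Outcome Block of ATMA

On fold 3, form $\tilde Y_i=\hat w_i(Y_i-\overline{\hat wY})$ and fit

$$\hat\beta\in\arg\min_{x\in\mathbb R^d}\ \frac1{2n}\sum_i\big(\tilde Y_i-x^\top(V_i-\bar V)\big)^2+\kappa\lambda\|x_M\|_1.\tag{4}$$

The mediator part of $\hat\beta$ estimates the average gradient of $f$ under the tilted law. It need not predict $Y$ well.

### Estimating Direct and Indirect Effects

On fold 4, let $R_i=Y_i-\hat\beta^\top V_i$ and

$$\hat\Delta=(\Pi\hat\beta)^\top(\bar V-\bar V^0)+\overline{(1-\hat w)R}.\tag{5}$$

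The first term is a product of coefficients, and the second accounts for nonlinearity and shrinkage. With $\Pi=I$, the direct effect is estimated by $\bar Y-\bar Y^0-\hat\Delta$. This inherits the rate of $\hat\Delta$ if the control outcome has bounded variance.

**Confidence intervals.** Let $\hat\sigma^2$ be the sample variance of $(\Pi\hat\beta)^\top V_i+R_i-\hat w_i(R_i-\overline{\hat wR})$ plus that of $(\Pi\hat\beta)^\top V_i^0$. For any fixed $\sigma_0>0$, the interval is

$$\hat\Delta\pm1.96\max(\hat\sigma,\sigma_0)/\sqrt n.\tag{6}$$

The floor $\sigma_0$ protects against a vanishing variance, much as in Lin et al. (2023).

### Discussions

**Cost.** Each step of (3) takes $O(p)$ time and memory. The rest is one Lasso fit and some averages. No $p\times p$ matrix is formed.

**Origins of the ingredients.** Exponential weights that balance means are those of entropy balancing (Hainmueller 2012), and adversarial balancing appears in Ozery-Flato et al. (2018). Athey, Imbens, and Wager (2018) and Tan (2020) combine balancing with a Lasso adjustment. Recursion (3) is a form of the EG$^\pm$ algorithm of Kivinen and Warmuth (1997), and its analysis uses the potential method for repeated games (Freund and Schapire 1999; Gupta et al. 2022). Under a Gaussian design the linear projection equals the average gradient (Stein 1981) and inherits the sparsity of $f$ (Bühlmann and van de Geer 2015).

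**What is added.** We prove population balance at level $\lambda$ with no sparsity of the density ratio. We then show that this reduces a finite counterfactual shift of a nonlinear outcome to a sparse linear problem, with a remainder of the optimal order.

## Theoretical View

Fix $K\ge4$. Constants $C$ and $c$ depend only on $K$ and may change between lines.

- **(A1)** $T$, $\epsilon$ and $(U,Z_Y)$ are mutually independent. The noise is $\epsilon\sim N(0,\Sigma)$, with $\Sigma\succeq I/K$ and $\max_j\Sigma_{jj}\le K$.
- **(A2)** $r\le K$, $\mathbb EU=0$, $\Omega\succeq I/K$, $\mathbb E\exp(\|U\|_2^2/K^2)\le2$ and $\max_{j,l}|\Lambda_{jl}|\le K$.
- **(A3)** Overlap holds for the shift of interest: $(\Pi a)^\top\Sigma^{-1}\Pi a\le K$.
- **(A4)** $\mathbb EY^{16}\le K^{16}$ and $f=f_1+f_2$. The function $f_1$ depends on $m$ only through $m_S$ for some $S$ with $|S|\le s$, and $\mathbb Ef_1(U,M)^4\le K^4$. The function $f_2$ is locally Lipschitz in $m$, with $\mathbb E\|\nabla_mf_2(U,M)\|_1^2\le L^2$.
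- **(A5)** In both arms, $W=\mu_W+U+Q^\top(aT+\epsilon)$ for some $\mu_W$ and some $Q$ with $\|\Sigma^{1/2}Q\|_{\rm op}\le\pi$.
- **(A6)** $\log^2p\le n\le p$ and $s\ge1$. For a small constant $c_0=c_0(K)\le1$,
$$B:=s\lambda^2+L\lambda\le c_0,\qquad \rho:=\pi(\sqrt s+L)\le\lambda.$$

Observed features correspond to $\pi=\rho=0$. No sparsity is imposed on $a$, $\Sigma$ or $\Sigma^{-1}$, and the largest eigenvalue of $\Sigma$ may be of order $p$. For a single mediator, (A3) amounts to a bound on $|a_k|$. The condition on $f_2$ is a mean-square version of the GAHMN gradient penalty.

The first lemma says that the game achieves balance in the population.

**Lemma 1.** *Under (A1)–(A6), with probability at least $1-C/n$,*
$$\|\Gamma\hat u-\alpha\|_\infty\le C\lambda,\qquad\|\hat u\|_\Gamma\le C.$$

Fix such a $\hat u$. Let $w=e^{\hat u^\top V}/\mathbb Ee^{\hat u^\top V}$, and write $\mathbb E_w$ and $\operatorname{Cov}_w$ for the law reweighted by $w$. The population version of (5), with coefficient vector $x$, is
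$$\Psi(x)=-x^\top\alpha+\mathbb E[(1-w)(Y-x^\top V)].$$

**Lemma 2.** *Under (A1)–(A6), for such a $\hat u$ there is a vector $\beta=(b,\beta_W)$ such that*

1. $\|\beta\|_\Gamma+\|b\|_2\le C$ *and* $\|b_{S^c}\|_1\le CL$;
2. $\|\operatorname{Cov}_w(V,Y)-\Gamma\beta\|_\infty\le C\lambda$;
3. $|\Psi(x)-\Delta|\le C(B+\rho+\lambda\|x-\beta\|_1)$ *for every $x$.*

**Lemma 3.** *In the setting of Lemma 2, with conditional probability at least $1-C/n$,*
$$\lambda\|\hat\beta-\beta\|_1\le CB,\qquad\|\hat\beta\|_\Gamma+\|\Pi\hat\beta\|_\Gamma\le C.$$

**Theorem 1.** *There are $\gamma,\kappa,c_0,C$, depending only on $K$, such that the following hold under (A1)–(A6).*

*(a) For every $t\ge1$, with probability at least $1-t^{-2}-C/n$,*
$$|\hat\Delta-\Delta|\le C\Big(\frac t{\sqrt n}+\frac{s\log p}n+L\sqrt{\frac{\log p}n}+\rho\Big).$$

*(b) Along any sequence of models with $n\to\infty$ and $\sqrt n(B+\rho)\to0$, interval (6) has length $O_P(n^{-1/2})$ and asymptotic coverage at least 95%.*

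*(c) If, in addition to the conditions of (b), $\operatorname{Var}(Y\mid U,\epsilon)\ge1/K$ and $\|\Pi a\|_\infty\ge1/K$, then $\sqrt n(\hat\Delta-\Delta)/\hat\sigma\Rightarrow N(0,1)$.*

When $U$ is hidden, a proxy can be built from the mediators, in the spirit of Fan and Liao (2022).

**Corollary 1.** *Assume (A1)–(A4) with $U$ unobserved, $r$ known, $\Lambda^\top\Lambda\succeq(p/K)I$ and $\|\Sigma\|_{\rm op}\le K$. Take $n$ further pairs of treated units. Let $\hat E$ contain the top $r$ orthonormal eigenvectors of the sample second-moment matrix of their mediator differences, and put $W=\hat E^\top M/\sqrt p$. If $L=0$, $1\le s=o(\sqrt n/\log p)$ and $ns=o(p)$, then the conclusion of Theorem 1(b) holds for ATMA tuned with a larger constant $K'=K'(K)$.*

The next result shows that the rate in Theorem 1(a) with $\rho=0$ cannot be improved. Its proof adapts the construction of Cai and Guo (2017).

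**Theorem 2.** *Assume (A6) with $\pi=0$, let $s+L/\lambda\le p^{1/3}$, and let $n$ be large. For every estimator based on the $7n$ units, there is a model satisfying (A1)–(A5), with $r=0$ and a linear Gaussian outcome, in which the error is at least $c(n^{-1/2}+B)$ with probability at least $1/4$.*

Theorem 1 holds although the nuisance parameters cannot be learned.

**Proposition 1.** *Let $p\ge n\ge2$ and $\lceil2\log_2(7n)\rceil\le s\le p$. Over the models satisfying (A1)–(A5) with $r=L=0$, the minimax squared $L^2$ risk for $f$ and the minimax squared Euclidean risk for $\Sigma^{-1}a$ are bounded below by an absolute positive constant.*

Up to sign, $\Sigma^{-1}a$ is the coefficient vector of the log density ratio of $M(0)$ to $M(1)$. Finally, the conclusion of Theorem 1 fails for general noise generators, even those close to the identity.

**Theorem 3.** *Let $0<\eta\le1$, $n\ge2$, $k=\lceil2\log_2(7n)\rceil<p$, $r=0$, $a=e_1$ and $\Pi=I$. Replace Gaussian noise by $\epsilon=\xi+\psi(\xi)$, where $\xi\sim N(0,I_p)$ and $\psi$ is an unknown $\eta$-Lipschitz map. For every estimator based on the $7n$ units, there is such a model in which the error is at least $c\eta^2/\log^2n$ with probability at least $1/4$. This holds even if $|Y|\le1$, $f$ depends on $k+1$ known mediators, and $\|\nabla f\|_1\le3$ almost everywhere.*

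All proofs are in the appendices.

## Conclusion

With Gaussian mediator noise and under (A1)–(A6), a sparse nonlinear outcome permits the same estimation rate as a sparse linear one, and the mediator correlations need not be learned. This gives a precise form to the two ideas behind GAHMN. Theorem 3 shows that the same guarantee is impossible for an unrestricted noise generator.

The results concern rates and coverage. The constants can grow exponentially with the overlap bound, sample splitting loses efficiency, and finite-sample performance has not been studied here.

## References

Athey, S.; Imbens, G. W.; and Wager, S. 2018. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B*, 80(4).

Bickel, P. J.; Ritov, Y.; and Tsybakov, A. B. 2009. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37(4).

Bo, S.; Mukherjee, D.; and Ghassami, A. 2026. MediEncoder: Nonlinear representation learning for high-dimensional causal mediation analysis. arXiv:2606.30648.

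Bühlmann, P.; and van de Geer, S. 2015. High-dimensional inference in misspecified linear models. *Electron. J. Stat.*, 9(1).

Cai, T. T.; and Guo, Z. 2017. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.*, 45(2).

Celentano, M.; and Wainwright, M. J. 2023. Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362.

Fan, J.; and Liao, Y. 2022. Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *J. Amer. Statist. Assoc.*, 117(538).

Freund, Y.; and Schapire, R. E. 1999. Adaptive game playing using multiplicative weights. *Games Econom. Behav.*, 29.

Guo, X.; Li, R.; Liu, J.; and Zeng, M. 2023. Statistical inference for linear mediation models with high-dimensional mediators and application to studying stock reaction to COVID-19 pandemic. *J. Econometrics*, 235(1).

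Guo, Z.; Ćevid, D.; and Bühlmann, P. 2022. Doubly debiased lasso: High-dimensional inference under hidden confounding. *Ann. Statist.*, 50(3).

Gupta, V.; Jung, C.; Noarov, G.; Pai, M. M.; and Roth, A. 2022. Online multivalid learning: Means, moments, and prediction intervals. In *ITCS*.

Hainmueller, J. 2012. Entropy balancing for causal effects. *Political Analysis*, 20(1).

Kivinen, J.; and Warmuth, M. K. 1997. Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.*, 132(1).

Lahiry, S.; Mukherjee, R.; and Sur, P. 2026. Inference in high-dimensional linear mediation models. arXiv:2611.25864.

Liaw, C.; Mehrabian, A.; Plan, Y.; and Vershynin, R. 2017. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer.

Lin, Y.; Guo, Z.; Sun, B.; and Lin, Z. 2023. Testing high-dimensional mediation effect with arbitrary exposure–mediator coefficients. arXiv:2310.05539.

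Liu, L.; Wang, X.; and Wang, Y. 2023. Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Ozery-Flato, M.; Thodoroff, P.; Ninio, M.; Rosen-Zvi, M.; and El-Hay, T. 2018. Adversarial balancing for causal inference. arXiv:1810.07406.

Robins, J. M.; and Ritov, Y. 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16.

Stein, C. M. 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9(6).

Tan, Z. 2020. Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Ann. Statist.*, 48(2).

Tchetgen Tchetgen, E. J.; and Shpitser, I. 2012. Semiparametric theory for causal mediation analysis. *Ann. Statist.*, 40(3).

Wang, Y.; and Shah, R. D. 2020. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

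Zhang, J.; Lin, Y.; Zhang, R.; Song, X.; and Ning, H. 2026. GAHMN: A generative approach for high-dimensional mediation analysis.

Zhao, Y.; Ping, S.; Tu, W.; and Li, F. 2026. Semiparametric causal mediation analysis with high-dimensional mediators: A sparse single-index model approach. arXiv:2611.41881.

Zhou, R. R.; Wang, L.; and Zhao, S. D. 2020. Estimation and inference for the indirect effect in high-dimensional linear mediation models. *Biometrika*, 107(3).

## Appendix A. Proofs of the Lemmas

The constants are chosen in the order $\gamma,\kappa,c_0$. By (A6), $\pi\le\rho\le\lambda\le\sqrt{c_0}$.

Subtracting the treated mean of $V$ from all units changes none of $\hat u,\hat\beta,\hat\Delta,\hat\sigma$. We therefore let $V$ denote the centered vector. For $x\in\mathbb R^d$ put $v=\Lambda^\top x_M+x_W$ and $z=\Sigma(x_M+Qx_W)$. By (1) and (A5),

$$x^\top V=v^\top U+z^\top\Sigma^{-1}\epsilon,\qquad \|x\|_\Gamma^2=\|v\|_\Omega^2+\|z\|_{\Sigma^{-1}}^2,\qquad \Gamma x=(\Lambda\Omega v+z,\ \Omega v+Q^\top z).\tag{7}$$

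Hence $x^\top V$ has sub-Gaussian norm at most $C\|x\|_\Gamma$, and

$$\|x\|_\Gamma\le C\|x\|_1,\qquad\|x_M\|_\Sigma\le\|x\|_\Gamma+\lambda\|x\|_1,\qquad\|x\|_1\le C(\|x\|_\Gamma+\|x_M\|_1).\tag{8}$$

Put $z^*=-\Pi a$. Then $\alpha=(z^*,\alpha_W)$, where $\alpha_W$ is $Q^\top z^*$ for the total effect and $0$ for a single mediator. By (A3), $\|\alpha_W\|_2\le\sqrt K\pi$.

### Proof of Lemma 1

With probability at least $1-1/p$, $\|\tilde\alpha-\alpha\|_\infty\le C\lambda$. Condition on a realization of fold 1 in this event. By (A3) and (8),

$$|q^\top\tilde\alpha|\le\sqrt K\|q\|_\Gamma+C\lambda\|q\|_1\quad\text{for all }q.\tag{9}$$

In particular $\|\tilde\alpha\|_\infty\le C$.

Let $y_t=\|u_t\|_\Gamma$. It is determined by $D_1,\dots,D_{t-1}$, and $\lambda y_t\le C\gamma$ because $\|q_t\|_1\le1$. Let $e$ range over the $2d$ signed coordinate vectors. Given the past, $e^\top(D_tD_t^\top-\Gamma)u_t$ is a centered product of sub-Gaussian variables, with subexponential norm at most $Cy_t$. For small enough $\gamma$, therefore,

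$$\mathbb E_{t-1}\exp\{\lambda e^\top(D_tD_t^\top-\Gamma)u_t\}\le\exp(C_0\lambda^2y_t^2),\tag{10}$$

where $C_0$ does not depend on $\gamma$.

Define $\Phi_t=\sum_e\exp(\lambda e^\top H_t)$. The distribution on $e$ with probabilities $\exp(\lambda e^\top H_{t-1})/\Phi_{t-1}$ has mean $q_t$. Also $\|\tilde\alpha-\Gamma u_t\|_\infty\le C(1+y_t)$. Applying (10) to $-e$, and then Hoeffding's lemma to this distribution, gives

$$\frac{\mathbb E_{t-1}\Phi_t}{\Phi_{t-1}}\le\exp\{\lambda q_t^\top(\tilde\alpha-\Gamma u_t)+C\lambda^2(1+y_t^2)\}.$$

Since $q_t=\lambda u_t/\gamma$, inequality (9) bounds the exponent by

$$\lambda^2\Big\{\frac{\sqrt Ky_t-y_t^2}{\gamma}+C_1(1+y_t^2)\Big\},$$

where $C_1$ does not depend on $\gamma$. Use $\sqrt Ky_t\le(K+y_t^2)/2$, and fix $\gamma$ so that also $1/(2\gamma)\ge C_1+1$. The exponent is then at most $\lambda^2(C_2-y_t^2)$ for a constant $C_2$.

Thus $\Phi_t\exp\{\lambda^2\sum_{i\le t}(y_i^2-C_2)\}$ is a nonnegative supermartingale starting at $2d$. We have $\log\Phi_n\ge\lambda\|H_n\|_\infty$ and $n\lambda^2=\log p$. By Markov's inequality, with probability at least $1-1/p$,

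$$\lambda\|H_n\|_\infty+\lambda^2\sum_ty_t^2\le\log(2dp)+C_2n\lambda^2\le Cn\lambda^2.\tag{11}$$

By convexity, $\|\hat u\|_\Gamma^2\le n^{-1}\sum_ty_t^2\le C$.

Next let $N_t=\sum_{i\le t}(D_iD_i^\top-\Gamma)u_i$. By (10), $\sum_e\exp(\lambda e^\top N_t-C_0\lambda^2\sum_{i\le t}y_i^2)$ is also a supermartingale starting at $2d$. Markov's inequality and (11) give $\|N_n\|_\infty\le Cn\lambda$, outside a further event of probability $1/p$. The identity $n(\tilde\alpha-\Gamma\hat u)=H_n+N_n$ completes the proof. ∎

### Proof of Lemma 2

**The tilted law.** Let $v,z$ correspond to $x=\hat u$ in (7). Lemma 1 gives $\|z\|_{\Sigma^{-1}}\le C$, so $\|Q^\top z\|_2\le C\lambda$. Reading first the $W$ block and then the $M$ block of $\Gamma\hat u-\alpha$, we obtain

$$\|v\|_2\le C\lambda,\qquad\|z-z^*\|_\infty\le C\lambda.\tag{12}$$

The weight factors as $w=gh_z$, where

$$g=\frac{e^{v^\top U}}{\mathbb Ee^{v^\top U}},\qquad h_z=\exp\big(z^\top\Sigma^{-1}\epsilon-\tfrac12z^\top\Sigma^{-1}z\big).$$

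Each fixed moment of $g$, $h_z$ and $w$ is bounded. Write $\mathbb E_z[\,\cdot\,]=\mathbb E[h_z\,\cdot\,]$. Under $\mathbb E_z$, the noise is $N(z,\Sigma)$ and is independent of $(U,Z_Y)$, whose law is unchanged.

Taylor's formula and (A2) give $\|g-1-v^\top U\|_{L^4}\le C\lambda^2$. By Hölder's inequality, whenever $\mathbb E\zeta^2\le C$,

$$\mathbb E_w\zeta=\mathbb E_z\zeta+v^\top\mathbb E_z[U\zeta]+O(\lambda^2)=\mathbb E_z\zeta+O(\lambda).\tag{13}$$

In particular $\mathbb E_wU=\Omega v+O(\lambda^2)$, while $\mathbb E_w\epsilon=z$. By (7) and Lemma 1,

$$\|\mathbb E_wV-\alpha\|_\infty\le C\lambda.\tag{14}$$

**The vector $\beta$.** Define $F(z')=\mathbb Ef(U,M+z')=\mathbb E[h_{z'}Y]$, and split $F=F_1+F_2$ according to (A4). These functions are smooth because $f_1$ and $f_2$ are square integrable. Moreover $\Delta=\mathbb EY-F(z^*)$. Put

$$b=\nabla F(z)=\Sigma^{-1}\operatorname{Cov}_z(\epsilon,Y),\qquad b_U=\Omega^{-1}\operatorname{Cov}_z(U,Y),\qquad Y^\circ=b^\top\epsilon+b_U^\top U.$$

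Under $\mathbb E_z$, the residual $Y-Y^\circ$ is uncorrelated with $\epsilon$ and $U$. Hence $\|b\|_\Sigma^2+\|b_U\|_\Omega^2\le\operatorname{Var}_zY\le C$.

The function $F_1$ depends only on the coordinates in $S$. For $F_2$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|\nabla_mf_2(U,M+z')\|_1=\mathbb E\big[h_{z'}\|\nabla_mf_2(U,M)\|_1\big]\le L\exp\big(\tfrac12\|z'\|_{\Sigma^{-1}}^2\big).$$

Since $M$ has a density given $U$, we may integrate this bound along segments. Thus $F_2$ is $CL$-Lipschitz for $\|\cdot\|_\infty$ on an open $\Sigma^{-1}$-ball of constant radius containing $z$ and $z^*$. It follows that $\|\nabla F_2(z)\|_1\le CL$, so $\|b_{S^c}\|_1\le CL$ and $\|b\|_1\le C(\sqrt s+L)$.

Set $\beta_W=b_U-\Lambda^\top b$. Then $\|\beta_W\|_2\le C(\sqrt s+L)$, and

$$\beta^\top V=Y^\circ+(Q\beta_W)^\top\epsilon,\qquad\|Q\beta_W\|_\Sigma\le C\rho,\qquad\beta^\top\alpha=b^\top z^*+O(\rho).\tag{15}$$

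Part 1 follows.

**Part 2.** The vector $V$ is linear in $(U,\epsilon)$, whose covariance is the same under $\mathbb E$ and $\mathbb E_z$. Therefore

$$\operatorname{Cov}_z(V,Y)=\operatorname{Cov}(V,Y^\circ)=\Gamma\beta+O(\rho)$$

entrywise. Applying (13) to $V_jY$, $V_j$ and $Y$ replaces $\operatorname{Cov}_z$ by $\operatorname{Cov}_w$ at a cost of $O(\lambda)$.

**Part 3.** Since $\mathbb E_z[U(Y-Y^\circ)]=0$, expansion (13) gives $\mathbb E_w(Y-Y^\circ)=F(z)-b^\top z+O(\lambda^2)$. Together with (15), this yields

$$\Psi(\beta)-\Delta=F(z^*)-F(z)-\nabla F(z)^\top(z^*-z)+O(\lambda^2+\rho).$$

By (12) and the Lipschitz bound, $F_2$ contributes at most $CL\lambda$ to this Taylor remainder.

For $F_1$, let $\zeta=(z^*-z)_S^\top(\Sigma_{SS})^{-1}(\epsilon-z)_S$. Under $\mathbb E_z$ it is $N(0,\delta^2)$, with $\delta^2\le Ks\|z^*-z\|_\infty^2\le Cs\lambda^2\le C$. Because $f_1(U,M)$ is a function of $(U,\epsilon_S)$, a Gaussian change of measure in these coordinates alone gives

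$$F_1\big(z+t(z^*-z)\big)=\mathbb E_z\big[f_1\,e^{t\zeta-t^2\delta^2/2}\big].$$

The contribution of $F_1$ is therefore bounded by

$$\big|\mathbb E_z[f_1(e^{\zeta-\delta^2/2}-1-\zeta)]\big|\le(\mathbb E_zf_1^2)^{1/2}\big(e^{\delta^2}-1-\delta^2\big)^{1/2}\le Cs\lambda^2.$$

So $|\Psi(\beta)-\Delta|\le C(B+\rho)$. Finally, $\Psi(x)-\Psi(\beta)=(x-\beta)^\top(\mathbb E_wV-\alpha)$, and (14) applies. ∎

### Proof of Lemma 3

We follow the usual Lasso argument (Bickel, Ritov, and Tsybakov 2009), allowing for heavy-tailed weights and a possibly singular $\Gamma$.

**Concentration.** Suppose $\mathbb E\zeta^8\le C$, and adjoin the coordinate $V_0\equiv1$. Then, with probability at least $1-C/n$,

$$\max_{0\le j\le d}\big|\overline{\zeta V_j}-\mathbb E\zeta V_j\big|\le C\lambda.\tag{16}$$

To see this, replace $\zeta$ by $\zeta\mathbf 1\{|\zeta|\le n^{1/4}\}$. This alters the sample with probability at most $C/n$. It alters each mean by at most $n^{-1/2}\mathbb E|\zeta|^3|V_j|\le Cn^{-1/2}$. For $l\ge2$, the $l$th absolute moment of a truncated product is at most $l!\,C(Cn^{1/4})^{l-2}$. Bernstein's inequality and a union bound give deviations at most $C(\lambda+n^{1/4}\lambda^2)$ with probability $1-C/p$. Since $\log^2p\le n$, we have $n^{1/4}\lambda\le1$, which proves (16).

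The $\tilde Y_i$ sum to zero, so the negative gradient at $\beta$ of the quadratic loss in (4) is

$$\nu=\frac{\overline{wYV}}{\bar w}-\frac{\overline{wY}\;\overline{wV}}{\bar w^2}-\overline{(\beta^\top V)V}+\overline{\beta^\top V}\,\bar V.$$

Apply (16) to $\zeta\in\{1,w,wY,\beta^\top V\}$. All the means involved are bounded, and $\bar w\ge1/2$ for small $c_0$. Part 2 of Lemma 2 gives $\|\nu\|_\infty\le C\lambda$.

**Curvature.** We use the matrix deviation inequality of Liaw et al. (2017). Let $A$ have $n$ independent isotropic rows of sub-Gaussian norm at most $K_1$, and let $\mathcal T$ be a bounded set with Gaussian width $\omega(\mathcal T)$. Then, with probability at least $1-2e^{-t^2}$,

$$\sup_{y\in\mathcal T}\big|\|Ay\|_2-\sqrt n\|y\|_2\big|\le CK_1^2\Big(\omega(\mathcal T)+t\sup_{y\in\mathcal T}\|y\|_2\Big).$$

Write $V=P\xi$, where $\xi=(\Omega^{-1/2}U,\Sigma^{-1/2}\epsilon)$ is isotropic and $PP^\top=\Gamma$. The set $\mathcal T=\{P^\top x:\|x\|_1\le1\}$ has radius at most $C$ and width at most $C\sqrt{\log p}$. Let $\|x\|_n^2=\overline{(x^\top(V-\bar V))^2}$. Taking $t=\sqrt{\log p}$ and using $\|\bar V\|_\infty\le C\lambda$, we get

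$$\|x\|_\Gamma\le\|x\|_n+C\lambda\|x\|_1\quad\text{for all }x.$$

Combine this with (8) and $\Sigma\succeq I/K$. For small $c_0$,

$$\|x\|_\Gamma+\|x_M\|_2\le C(\|x\|_n+\lambda\|x_M\|_1),\qquad\|x\|_1\le C(\|x\|_n+\|x_M\|_1).\tag{17}$$

**Basic inequality.** Put $x=\hat\beta-\beta$, $\theta_1=\|x\|_n$ and $\theta_2=\|x_M\|_1$. Optimality in (4) gives

$$\tfrac12\theta_1^2\le\nu^\top x+\kappa\lambda(\|b\|_1-\|b+x_M\|_1).$$

The bracket is at most $2\sqrt s\|x_M\|_2+2\|b_{S^c}\|_1-\theta_2$. By (17), for a constant $C_3$ not depending on $\kappa$,

$$\tfrac12\theta_1^2+\kappa\lambda\theta_2\le C_3\lambda(\theta_1+\theta_2)+C_3\kappa\lambda(\sqrt s\,\theta_1+\sqrt s\,\lambda\theta_2+L).$$

Choose $\kappa=4C_3$, and choose $c_0$ so that $C_3\sqrt{c_0}\le1/4$. The terms in $\theta_2$ on the right are then absorbed on the left, and Young's inequality gives $\theta_1^2+\lambda\theta_2\le CB$.

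By (17), $\lambda\|x\|_1\le CB$ and $\|x\|_\Gamma+\|x_M\|_2\le C$. Part 1 of Lemma 2 now gives $\|\hat\beta\|_\Gamma+\|\hat\beta_M\|_2\le C$. This bounds $\|\Pi\hat\beta\|_\Gamma$ for both choices of $\Pi$. ∎

## Appendix B. Proofs of the Upper Bounds

### Proof of Theorem 1

Condition on folds 1–3, in the event of Lemmas 1 and 3. This event has probability at least $1-C/n$, and all bounds below are uniform over it. By Lemmas 2 and 3,

$$|\Psi(\hat\beta)-\Delta|\le C(B+\rho).$$

Let $R=Y-\hat\beta^\top V$ and $m_w=\mathbb E_wR$. Define the centered variables

$$\phi=(\Pi\hat\beta)^\top V+R-\mathbb ER-w(R-m_w),\qquad\phi^0=(\Pi\hat\beta)^\top(V^0-\mathbb EV^0).$$

The centered control vector has the same law as $V$. By Lemma 3, the fourth moments of $\phi$, $\phi^0$, $w$ and $w(R-m_w)$ are bounded. Since $\hat w_i=w_i/\bar w$,

$$\hat\Delta-\Psi(\hat\beta)=\bar\phi-\bar\phi^0+(1-1/\bar w)\,\overline{w(R-m_w)}.\tag{18}$$

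With probability at least $1-C/n$ we have $\bar w\ge1/2$, and hence $|1-1/\bar w|\le1$. Chebyshev's inequality for the three centered averages proves (a).

For (b), let $\sigma^2=\operatorname{Var}\phi+\operatorname{Var}\phi^0\le C$. The last term in (18) is $O_P(1/n)$. Also,

$$\hat w_i(R_i-\overline{\hat wR})-w_i(R_i-m_w)=(1/\bar w-1)w_i(R_i-m_w)-\hat w_i(\overline{\hat wR}-m_w)$$

has empirical mean square $O_P(1/n)$. With the fourth-moment bounds, this gives $\hat\sigma^2-\sigma^2\to0$ in probability.

Take any sequence of realizations of folds 1–3 in the good event, and pass to a subsequence with $\sigma\to\sigma_\infty$. Then $\sqrt n(\hat\Delta-\Delta)\Rightarrow N(0,\sigma_\infty^2)$, by Lyapunov's theorem if $\sigma_\infty>0$ and by Chebyshev's inequality otherwise. In both cases the limiting conditional coverage of (6) is at least 95%. The realizations were arbitrary, so (b) follows.

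For (c), conditioning on $(U,\epsilon)$ gives $\sigma^2\ge\mathbb E(1-w)^2/K$. By (14) and the Cauchy–Schwarz inequality,

$$1/K-C\lambda\le\|\mathbb E[(w-1)V]\|_\infty\le C\{\mathbb E(w-1)^2\}^{1/2}.$$

Since $\lambda\to0$, every limit $\sigma_\infty$ is positive, and Slutsky's lemma applies. ∎

### Proof of Corollary 1

Scale the mediator differences by $1/\sqrt2$, and let $\hat\Gamma_M$ be their sample second-moment matrix. Its mean is $\Lambda\Omega\Lambda^\top+\Sigma$, and its expected squared Frobenius error is at most $Cp^2/n$. So for large $n$, with probability at least $1-C/n$,

$$\|\hat\Gamma_M-\Lambda\Omega\Lambda^\top\|_{\rm op}\le p/(10K^2).$$

The $r$ nonzero eigenvalues of $\Lambda\Omega\Lambda^\top$ are at least $p/K^2$. By Weyl's inequality, $\hat E^\top\hat\Gamma_M\hat E\succeq0.9\,pI/K^2$. Hence $J=\hat E^\top\Lambda/\sqrt p$ satisfies $J\Omega J^\top\succeq0.8\,I/K^2$. With (A2), this gives $\|J\|_{\rm op}+\|J^{-1}\|_{\rm op}\le C$.

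Condition on the extra sample, and replace $(U,\Lambda)$ by $(JU,\Lambda J^{-1})$. The model and $\Delta$ are unchanged, and (A1)–(A4) hold with some $K'(K)$. Assumption (A5) holds with $Q=\hat E/\sqrt p$ and $\pi=\sqrt{K/p}$. Then $\sqrt n\rho=\sqrt{Kns/p}\to0$ and $\sqrt nB\to0$. So (A6) holds eventually, and Theorem 1(b) applies. ∎

## Appendix C. Proofs of the Lower Bounds

We take $r=0$ and $\mu=0$, and use Le Cam's method in the following form. Suppose that $\Delta=0$ on one family of models and $|\Delta|\ge\Delta_0$ on another. If mixtures over the two families are within total variation distance $1/2$, then every estimator errs by at least $\Delta_0/2$ with probability at least $1/4$ in some model.

### Proof of Theorem 2

Relabel so that the mediator of interest, if there is one, is the first. Take $a=e_1$ and $Y(t,m)=b^\top(m-at)+Z_Y$, with centered Gaussian $Z_Y$. Then $\Delta=b_1$, and the data are equivalent to $7n$ independent copies of the Gaussian vector $(\epsilon,Y)\in\mathbb R^{p+1}$. The null model has identity covariance, so $b=0$.

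First change $b_1$ to $1/(2\sqrt{7n})$. The Kullback–Leibler divergence is $1/8$, so Pinsker's inequality and Le Cam's method give the lower bound $cn^{-1/2}$.

Next let $k=\max(s-1,\lfloor L/\lambda\rfloor)$. We have $B\le2(k+1)\lambda^2$ and $\lambda^2\le n^{-1/2}$. It therefore suffices to prove the lower bound $ck\lambda^2$ when $k\ge1$.

Put $h^2=\lambda^2/168$ and $\theta=kh^2\le1/8$. Let $\delta$ have entries $h$ on a uniformly random $k$-subset of $\{2,\dots,p\}$ and zeros elsewhere. Give $(\epsilon,Y)$ the covariance $I+A_\delta$, where

$$A_\delta=g\delta^\top+\delta g^\top,\qquad g=e_1+e_{p+1}.$$

This covariance has unit diagonal and eigenvalues in $[1/2,3/2]$. The normal equations give

$$b=\frac{\delta-\theta e_1}{1-\theta}.$$

Thus $|\Delta|\ge\theta$, the vector $b$ has $k+1$ nonzero entries, and $\|b\|_1\le k\lambda$. Assumptions (A1)–(A5) hold, with $f=f_1$ if $k=s-1$ and $f=f_2$ otherwise.

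Let $J$ be the size of the common support of two independent copies $\delta,\delta'$. Let $p_\delta$ and $p_0$ be the densities of one observation. Gaussian integration gives

$$\int\frac{p_\delta p_{\delta'}}{p_0}=\det(I-A_\delta A_{\delta'})^{-1/2}=(1-2h^2J)^{-1}\le e^{4h^2J}.$$

The moment generating function of the hypergeometric variable $J$ is at most that of a binomial variable with parameters $k$ and $k/(p-1)$. Since $k\le p^{1/3}$, the mixture over $\delta$ satisfies

$$1+\chi^2\le\mathbb Ee^{28nh^2J}=\mathbb Ep^{J/6}\le\Big(1+\frac{kp^{1/6}}{p-1}\Big)^k\le\exp\Big(\frac{p^{5/6}}{p-1}\Big)\to1.$$

Le Cam's method applies with $\Delta_0=k\lambda^2/168$. ∎

### Proof of Proposition 1

Take $a=e_1$. For the regression, let $\Sigma=I$ and $k=\lceil2\log_2(7n)\rceil$. Let $Y(1,m)=f(m)$ be an independent random sign on each orthant of the first $k$ coordinates of $m-a$, and let $Y(0,m)=0$. The data reveal at most $5n$ of the $2^k\ge49n^2$ signs, so the Bayes risk is at least $1/2$.

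For $\Sigma^{-1}a$, let $Y=0$ and $\epsilon=\xi+(\delta^\top\xi)e_1$, with $\xi\sim N(0,I)$. Here $\delta_1=0$ and $\delta_j=\pm1/(2\sqrt{p-1})$ for $j\ge2$. The assumptions hold, and $\Sigma^{-1}a=e_1-\delta$. Flipping one sign changes this vector by $1/(p-1)$ in squared norm, at a Kullback–Leibler cost of $7n/(2(p-1))\le7$. Assouad's lemma gives a constant lower bound. ∎

### Proof of Theorem 3

The argument uses random signs on cells that are rarely visited twice, as in Robins and Ritov (1997). For $x\in\mathbb R^p$ let

$$\tau(x)=\eta\min\{1/k,|x_2|,\dots,|x_{k+1}|\}.$$

Let $\omega(x)\in\{\pm1\}$ be constant on each orthant of $(x_2,\dots,x_{k+1})$, with the $2^k$ values drawn independently and uniformly. Put $\psi(x)=\omega(x)\tau(x)e_1$. This map is $\eta$-Lipschitz because $\tau$ vanishes on the orthant boundaries. Only the first coordinate is distorted or shifted, so $\omega(M)=\omega(\xi)$ and $\tau(M)=\tau(\xi)$.

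Control outcomes are zero. Treated outcomes take values $\pm1$, with one of the two regression functions

$$f^{(0)}(m)=\omega(m)\tau(m),\qquad f^{(1)}(m)=\tau(m)\tanh\{\tau(m)(m_1-1)\}.$$

Both depend only on the first $k+1$ mediators and satisfy $\|\nabla f\|_1\le3$ almost everywhere.

Under $f^{(0)}$ we have $\Delta=0$. Under $f^{(1)}$,

$$\Delta=\mathbb E\big[\tau\{\tanh(\tau\epsilon_1)-\tanh(\tau(\epsilon_1-1))\}\big],$$

and the integrand is nonnegative. Consider the event that $|\xi_1|\le1$ and $\min_{2\le j\le k+1}|\xi_j|\ge1/k$. By a union bound, its probability is at least $0.68\times0.2$. On this event $\tau=\eta/k$, and both arguments of $\tanh$ lie in $[-3,3]$. Hence $\Delta\ge c\eta^2/k^2$ for every $\omega$.

It remains to compare the two mixtures over $\omega$. The mediators have the same joint law under both. The probability that two of the $7n$ units share an orthant is at most $\binom{7n}2 2^{-k}\le1/2$.

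When no two units share an orthant, their signs are independent given all the mediators. For a treated unit, $M_1-1=\xi_1+\omega\tau$, so Bayes' rule gives

$$\mathbb E[\omega(M)\mid M]=\tanh\{\tau(M)(M_1-1)\}.$$

On this event, under both mixtures, the treated outcomes are conditionally independent with means $f^{(1)}(M_i)$. The mixtures are therefore within total variation distance $1/2$, and Le Cam's method completes the proof. ∎
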